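# The Sample Complexity of Robust Reward Design for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward design, a leader spreads a budget over $K$ states of a follower's Markov decision process (MDP) in order to draw the follower to those states. Wu, Ma, Fu and Han showed that the optimal payoff can be secured robustly exactly when the budget has slack, and they computed a robust allocation from a model of the follower. We remove the model: the leader knows neither rewards nor transitions, and sees only the visits to the $K$ states.

For every fixed $K\ge2$, we determine how many episodes she needs to come robustly within $\epsilon$ of the optimum for a budget smaller by a fraction $\eta$. The answer is $\Theta\big((\epsilon^{K+1}\eta^{K-1})^{-(K+1)/(2K)}\big)$ when $\eta\le\epsilon$. When $\eta>\epsilon$ it is, up to logarithmic factors, $\epsilon^{-2}\eta^{-1}$ for $K=2$ and $(\epsilon\eta)^{-(K+1)/2}$ for $K\ge3$. These rates do not depend on the size of the MDP.

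For a known MDP, we give an algorithm that solves $O((\epsilon\eta)^{-(K-1)/2})$ convex programs. Its exponent in $\eta$ is optimal under the Strong Exponential Time Hypothesis. Without slack, the problem is NP-hard to approximate even for $K=2$.

## 1 Introduction and Background

Reward design is a game in which a *leader* modifies the rewards of a *follower*, who then acts in his own interest. A standard example comes from cybersecurity. An attacker plans a sequence of exploits in a probabilistic attack graph. A defender divides a limited resource among a few decoys, hoping that the attack ends at one of them.

The follower's response is discontinuous in the allocation, so an optimal allocation can be fragile. Wu et al. (2024) identified three sources of fragility: tie-breaking, misperceived rewards and bounded rationality. They showed that an allocation in the interior of an optimal best-response region withstands all three. Such an allocation exists if and only if the optimum can be reached without spending the whole budget. We call the fraction that can be left unspent the *slack*.

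That theory protects the leader against small errors in her model of the follower. It still requires the model, since the allocation is computed by a mixed-integer linear program (MILP) from the follower's rewards and transitions. A defender seldom has this information, although she can record which decoy, if any, each attack reaches. This raises two questions. How many attacks must she observe to find a robust, globally near-optimal allocation with no model at all? And when she has a model, can the MILP be avoided?

We answer both questions for every fixed number $K\ge2$ of decoys. The slack, which decides whether a robust optimum exists, also governs the cost of finding one.

**Main results**

- We determine the minimax number of episodes as a function of the accuracy $\epsilon$ and the slack $\eta$ (Theorem 4). The bounds match up to a constant for $\eta\le\epsilon$, and up to logarithmic factors for $\eta>\epsilon$. The learned allocation is robust in all three senses above.
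- For small slack, the exponent of $1/\eta$ is $(K^2-1)/(2K)$. This lies strictly between the exponent $K-1$ of grid search and the exponent $(K-1)/2$ of computation with a known model. The algorithm finds thin best-response regions without locating them accurately, by means of a volume-product inequality (Section 5).
- For large slack, a different algorithm uses each observation to evaluate all candidates at once (Section 6). With constant slack and at most three decoys, global optimization takes $\tilde O(\epsilon^{-2})$ episodes. Up to logarithmic factors, this is the cost of evaluating a single allocation.
- The lower bounds hold for MDPs with two actions and logarithmically many states. For large MDPs they persist when the leader sees entire trajectories (Proposition 11).
- With a known model, the problem is NP-hard to approximate within any constant factor, even for two decoys. With slack it can be solved in time $(\epsilon\eta)^{-(K-1)/2}$ times a polynomial, and the exponent of $\eta$ is conditionally optimal (Theorem 12).
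- The small-slack method also gives a tight rate for arbitrary leader rewards (Theorem 13).

## 2 Related Work

**Reward design.** Our model is that of Ma et al. (2023) and Wu et al. (2024). The device of raising all decoy rewards equally comes from the latter paper. Zhang and Parkes (2008) and Ben-Porat et al. (2024) proved NP-hardness of budgeted reward design, using a growing number of rewarded states. Sugishita and Carvalho (2025) proved NP-completeness of bilevel linear and pricing problems with one leader variable, by encoding a truth assignment in its digits. Theorem 12 carries this idea out inside the decoy model, efficiently enough to give a tight exponent.

**Principal-agent problem.** The closest learning problem is online contract design (Ho et al., 2016). For contracts in $[0,1]^m$, Zhu et al. (2023) proved regret bounds $\tilde O(\sqrt m\,T^{1-1/(2m+1)})$ and $\Omega(T^{1-1/(m+2)})$. Ai et al. (2026) obtained minimax-optimal regret, drawing on the theory of monotone operators. Earlier, Roth et al. (2016) used a follower's responses as subgradients.

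In contract design, the principal pays for robustness out of her own utility, so slack and accuracy are of the same order. We claim no novelty for using proximal coordinates or for the form of the rate when $\eta\asymp\epsilon$. A hard budget separates the two parameters. Direct use of proximal coordinates is then polynomially suboptimal on both sides of $\eta=\epsilon$, as explained in Section 4.

**Learning in Stackelberg games.** Letchford et al. (2009) and Bacchiocchi et al. (2024) learn from exactly observed best responses. Bai et al. (2021) and Gan et al. (2023) learn from samples of both players' payoffs. The latter paper also studies the benchmark of $\delta$-optimal responses that we use. All these bounds grow with the size of the follower's problem.

**Convex geometry and estimation.** Several of our tools are known.

- Discretizing a convex function through its proximal map goes back to Minty (1962) and Dudley (1974). Arya et al. (2012) used volume products in polytope approximation.
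- Smoothing the two terms of a difference of convex functions separately was studied by Hiriart-Urruty (1991).
- The nearly unbiased estimator of a proximal point is from Asi et al. (2021). Hall and Yatchew (2007) showed that derivative data can lower the effective dimension of regression.
- Our small MDPs adapt the sawtooth constructions of Telgarsky (2016) and Yarotsky (2017).

## 3 Preliminaries

### 3.1 Reward design for MDPs

The follower acts in a finite MDP $M=(\mathcal S,\mathcal A,\mathcal T,r,\gamma,\rho)$ with arbitrary real rewards. Either $\gamma<1$, or $\gamma=1$ and every policy ends the episode with probability one. There are $K\ge2$ decoy states. An allocation $x\in\mathbb R^K$ adds $x_i$ to the reward at decoy $i$. Let
$$\mathcal X_C=\{x\succeq0 : \langle\mathbf 1,x\rangle\le C\}.$$
After rescaling $r$, the leader's budget is $1$.

Let $Y_i$ be the discounted number of visits to decoy $i$ in an episode. We assume $\sum_iY_i\le1$. This holds when reaching a decoy ends the episode. For $\gamma<1$, it can always be arranged by multiplying visit counts, occupancy measures and payoffs by $1-\gamma$.

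For an occupancy measure $m$, let $q(m)=\mathbb E_m[Y]$. The payoffs of the leader and the follower are
$$V_1(m)=\langle\mathbf 1,q(m)\rangle,\qquad V_2(x,m)=\langle r,m\rangle+\langle x,q(m)\rangle.$$
The follower's value $F(x)=\max_mV_2(x,m)$ is convex and $1$-Lipschitz. Let $\mathsf{BR}_\zeta(x)=\{m:V_2(x,m)\ge F(x)-\zeta\}$ and $\mathsf{BR}=\mathsf{BR}_0$. Define
$$\mathsf{OptiVal}(x)=\max_{m\in\mathsf{BR}(x)}V_1(m),\qquad \mathsf{PessVal}_\zeta(x)=\min_{m\in\mathsf{BR}_\zeta(x)}V_1(m),$$
and $v^\star(C)=\max_{x\in\mathcal X_C}\mathsf{OptiVal}(x)$.

Following Wu et al. (2024), $x\in\mathcal X_1$ is an *optimal interior-point allocation with margin at least $c$* if a single $m$ with $V_1(m)=v^\star(1)$ is a best response throughout the $\ell_1$-ball of radius $c$ around $x$. They proved that such an allocation exists for some $c>0$ if and only if $v^\star(1-\eta)=v^\star(1)$ for some $\eta>0$.

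### 3.2 Learning an allocation

The leader knows $K$ and nothing else about $M$. In each episode she posts some $x\in\mathcal X_1$, which may be random and may depend on the past. The follower plays $m(x)\in\mathsf{BR}(x)$, where $m(\cdot)$ is a fixed, unknown, measurable tie-breaking rule. The leader observes $Y$. She finally outputs $\hat x\in\mathcal X_1$.

For $0<\epsilon<1$ and $0<\eta\le1/2$, consider two goals:
$$\mathsf{OptiVal}(\hat x)\ge v^\star(1-\eta)-\epsilon,\tag{1}$$
$$\mathsf{PessVal}_\delta(\hat x)\ge v^\star(1-\eta)-\epsilon,\qquad\text{where }\delta=\frac{\epsilon\eta}{16K}.\tag{2}$$
If the instance has slack $\eta$, the benchmark is the true optimum $v^\star(1)$. Our results do not require it to have slack.

Goal (2) implies (1) and covers all three kinds of fragility. It allows arbitrary tie-breaking. It allows a perception error $\|\xi\|_\infty\le\delta/2$, because then $\mathsf{BR}(x+\xi)\subseteq\mathsf{BR}_\delta(x)$. It also allows a quantal follower whose entropy term has range at most $\delta$.

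**Definition 1.** $N_K(\epsilon,\eta)$ is the least $n$ such that some algorithm uses at most $n$ episodes and achieves (1) with probability at least $2/3$, for every MDP and tie-breaking rule. $N_K^{\rm rob}(\epsilon,\eta)$ is defined in the same way with (2).

### 3.3 Reformulation via the follower's value

Let
$$t=\frac{\eta}{2K},\qquad D=\{x\succeq0:\langle\mathbf 1,x\rangle=1-\eta/2\},$$
so that $\delta=t\epsilon/8$. On $D$, define
$$F_0(x)=F(x),\qquad F_1(x)=F(x+t\mathbf 1),\qquad \Delta=F_1-F_0.$$
Both $x$ and $x+t\mathbf 1$ lie in $\mathcal X_1$ when $x\in D$.

**Lemma 2.** Let $v=v^\star(1-\eta)$.

(a) Every $x\in D$ satisfies $\Delta(x)\ge tV_1(m(x))$.

(b) Some $x^\star\in D$ satisfies $\mathsf{PessVal}_\delta(x^\star)\ge v-\epsilon/8$ and $\Delta(x^\star)\ge tv$.

(c) If $x\in D$ and $\Delta(x)\ge tv-7\delta$, then $\hat x=x+t\mathbf 1$ satisfies (2).

*Proof.* We have $V_2(x+s\mathbf 1,m)=V_2(x,m)+sV_1(m)$. Hence, for $s>0$, $m\in\mathsf{BR}(x)$ and $m'\in\mathsf{BR}_\zeta(x+s\mathbf 1)$,
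$$sV_1(m)\le F(x+s\mathbf 1)-F(x)\le sV_1(m')+\zeta.\tag{3}$$
The two inequalities with $s=t$ give (a) and (c).

For (b), take an optimal $x^\circ\in\mathcal X_{1-\eta}$ and choose $s\ge t$ with $x^\star=x^\circ+s\mathbf 1\in D$. By (3), $\mathsf{PessVal}_\zeta(x^\star)\ge v-\zeta/t$. Take $\zeta=\delta$ for the first claim. Take $\zeta=0$ and use (a) for the second. ∎

### 3.4 Notation and proximal points

Constants in $O$, $\Omega$ and $\Theta$ depend only on $K$. We write $\|\cdot\|$ for the Euclidean norm, $B(y,s)$ for a closed ball and $|S|$ for volume.

Let $d=K-1$. Identify the affine hull of $D$ isometrically with $\mathbb R^d$, with the centroid at the origin. Then
$$0\in D\subseteq B(0,1),\qquad D\text{ contains a ball of radius }1/(2K).\tag{4}$$
Let $Z=B(0,3)$. For $i\in\{0,1\}$ and $z\in\mathbb R^d$, define
$$\psi_{i,z}(x)=F_i(x)+\tfrac12\|x-z\|^2,\qquad E_i(z)=\min_D\psi_{i,z},\qquad P_i(z)=\arg\min_D\psi_{i,z}.$$
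The proximal map $P_i$ is $1$-Lipschitz, and $\nabla E_i(z)=z-P_i(z)$ (Moreau, 1965).

The leader never observes a value of $F$. However, $q(m(x))$ is a subgradient of $F$ at $x$. Let $\bar Y$ be the projection of $Y$ onto the directions of $D$. An episode at $x+it\mathbf 1$ then gives a stochastic subgradient $\bar Y$ of $F_i$ at $x$, with $\|\bar Y\|\le1$.

**Lemma 3.** Let $z\in Z$, $x_1=0$ and
$$x_{k+1}=\operatorname{proj}_D\big(x_k-(\bar Y_k+x_k-z)/k\big),$$
where $\bar Y_k$ is such a subgradient of $F_i$ at $x_k$. Let $\bar x_n$ be the average of $x_1,\dots,x_n$. Then
$$\mathbb E\|x_n-P_i(z)\|^2\le\frac{25}n,\qquad \mathbb E\,\psi_{i,z}(\bar x_n)-E_i(z)\le\frac{25(1+\ln n)}{2n}.$$

*Proof.* This is the standard analysis of stochastic gradient descent. See Appendix A. ∎

## 4 The Slack Determines the Sample Complexity

Define
$$R_K(\epsilon,\eta)=\begin{cases}(\epsilon^{K+1}\eta^{K-1})^{-\frac{K+1}{2K}}&\text{if }\eta\le\epsilon,\\[2pt] \epsilon^{-2}\eta^{-1}&\text{if }\eta>\epsilon\text{ and }K=2,\\[2pt] (\epsilon\eta)^{-\frac{K+1}2}&\text{if }\eta>\epsilon\text{ and }K\ge3.\end{cases}$$

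**Theorem 4.** For every $K\ge2$ there are positive constants $\epsilon_K,c_K,C_K$ such that, for all $0<\epsilon\le\epsilon_K$ and $0<\eta\le1/2$,
$$c_KR_K(\epsilon,\eta)\le N_K(\epsilon,\eta)\le N_K^{\rm rob}(\epsilon,\eta)\le C_KR_K(\epsilon,\eta)\cdot\begin{cases}1&\text{if }\eta\le\epsilon,\\ \log^5(1/\epsilon)&\text{if }\eta>\epsilon.\end{cases}$$

*Proof.* Combine Propositions 8, 10 and 11. ∎

Robustness therefore costs at most logarithmic factors in the number of episodes. Slack is indispensable: letting $\eta\to0$ shows that no finite number of episodes reaches $v^\star(1)-\epsilon$ on all MDPs.

Two natural methods fall short of these rates. Testing a $\delta$-grid of $D$ costs $\epsilon^{-2}(\epsilon\eta)^{-(K-1)}$ episodes. Estimating and testing the proximal points of a $\sqrt\delta$-grid costs $(\epsilon\eta)^{-(K-1)/2}\max\{\epsilon^{-2},(\epsilon\eta)^{-1}\}$, which is optimal only when $\eta\asymp\epsilon$. The table shows the two cases used in the experiments of Wu et al. (2024), without logarithmic factors.

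| Decoys | Grid search | Optimal, $\eta\le\epsilon$ | Optimal, $\eta>\epsilon$ |
|---|---|---|---|
| $K=2$ | $\epsilon^{-3}\eta^{-1}$ | $\epsilon^{-9/4}\eta^{-3/4}$ | $\epsilon^{-2}\eta^{-1}$ |
| $K=3$ | $\epsilon^{-4}\eta^{-2}$ | $\epsilon^{-8/3}\eta^{-4/3}$ | $\epsilon^{-2}\eta^{-2}$ |

The first regime also gives the exact price of a small margin.

**Corollary 5.** Let $0<c\le\epsilon\le\epsilon_K$. Consider the MDPs that have an optimal interior-point allocation with margin at least $c$. On this class, the minimax number of episodes needed to reach $v^\star(1)-\epsilon$ is $\Theta(R_K(\epsilon,c))$.

*Proof.* If $x$ has margin at least $c$, then $(1-c)x\in\mathcal X_{1-c}$ lies within $\ell_1$-distance $c$ of $x$. Thus $v^\star(1-c)=v^\star(1)$, and Theorem 4 gives the upper bound. For the lower bound, see Appendix D.4. ∎

## 5 Learning with a Small Slack

### 5.1 Thin regions have large preimages

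In this subsection and the next, $\delta$ and $p$ are any positive numbers with $2\sqrt\delta\le p\le1$. Fix $x^\star\in D$ and a subgradient $g^\star$ of $F_0$ at $x^\star$ with $\|g^\star\|\le1$. Define
$$b(a)=F_0(x^\star+a)-F_0(x^\star)-\langle g^\star,a\rangle,$$
$$S=\{a\in D-x^\star:\|a\|\le p,\ b(a)\le\delta\}.$$
The convex set $x^\star+S$ consists of the nearby allocations at which the follower's value is almost affine. It may be very thin, in directions that the leader does not know.

**Lemma 6.**

(a) Every $x\in x^\star+\frac12S$ satisfies $\mathsf{BR}(x)\subseteq\mathsf{BR}_\delta(x^\star)$.

(b) There is a convex set $W\subseteq Z$ with $P_0(W)\subseteq x^\star+S$ and $|W|\,|S|=\Omega(\delta^d)$.

*Proof.* See Appendix B.1. ∎

### 5.2 Sampling around inaccurate proximal points

The leader cannot afford to estimate proximal points accurately enough to land in $x^\star+\frac12S$. Instead she estimates them only to accuracy $p$, and samples at random around the estimates. A thinner $S$ is harder to hit, but more proximal points lie near it. By Lemma 6(b), the second effect compensates for the first.

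1. Choose a $p$-net $\mathcal N\subseteq Z$ of $Z$ with $O(p^{-d})$ points.
2. For each $z'\in\mathcal N$, let $\hat P(z')$ be iterate number $\lceil500/p^2\rceil$ of Lemma 3, with $i=0$.
3. Repeat the following $O((p/\delta)^d)$ times, independently. Draw $z$ uniformly from $Z$, and let $z'$ be its nearest net point. Draw $x$ uniformly from $B(\hat P(z'),4p)$, and list it if $x\in D$.

**Proposition 7.** The procedure uses $O(p^{-d-2})$ episodes. For each fixed $x^\star\in D$, with probability at least $0.85$, it lists a point $x$ with $\mathsf{BR}(x)\subseteq\mathsf{BR}_\delta(x^\star)$.

*Proof.* See Appendix B.2. ∎

### 5.3 Choosing a candidate

We use median elimination (Even-Dar et al., 2006). Given $n$ distributions on $[0,1]$, it draws $O(n/\alpha^2)$ samples. With probability at least $0.9$, it returns a distribution whose mean is within $\alpha$ of the largest.

**Proposition 8.** If $\eta\le\epsilon$, then $N_K^{\rm rob}(\epsilon,\eta)=O(R_K(\epsilon,\eta))$.

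*Proof.* Take $\delta$ as in (2) and $p=(\epsilon^{d+2}\eta^d)^{1/(2d+2)}$. Then $2\sqrt\delta\le\sqrt{\epsilon\eta}\le p\le\epsilon$.

Apply Proposition 7 to the point $x^\star$ of Lemma 2(b). With probability at least $0.85$, some listed $x$ has $V_1(m(x))\ge v-\epsilon/8$. Run median elimination on the list, with samples $\langle\mathbf 1,Y\rangle$ and $\alpha=\epsilon/2$. With overall probability at least $3/4$, it returns $x$ with $V_1(m(x))\ge v-5\epsilon/8$. By Lemma 2(a) and (c), $x+t\mathbf 1$ satisfies (2).

The number of episodes is
$$O\big(p^{-d-2}+\epsilon^{-2}(p/\delta)^d\big)=O(p^{-d-2})=O(R_K(\epsilon,\eta)).\qquad∎$$

## 6 Learning with a Large Slack

When $\eta>\epsilon$, spending $\epsilon^{-2}$ episodes on each candidate is too expensive. By Lemma 2, it suffices to maximize $\Delta$ within $7\delta$. We replace this nonsmooth function by
$$G=E_1-E_0.$$
Its gradient $P_0-P_1$ is $2$-Lipschitz, so
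$$|G(z+y)-G(z)-\langle\nabla G(z),y\rangle|\le\|y\|^2.\tag{5}$$
This smoothing preserves the maximum exactly.

**Lemma 9.**

(a) For $x\in D$ and $z\in\mathbb R^d$, we have $\Delta(x)\ge G(z)-\big(\psi_{0,z}(x)-E_0(z)\big)$.

(b) There is $z^\star\in B(0,2)$ such that $G(z)\ge\max_D\Delta-\|z-z^\star\|^2$ for all $z$.

*Proof.* Part (a) follows from $\Delta(x)=\psi_{1,z}(x)-\psi_{0,z}(x)\ge E_1(z)-\psi_{0,z}(x)$. Taking $x=P_0(z)$ shows that $G\le\max_D\Delta$ everywhere.

Now let $x$ maximize $\Delta$, let $g$ be a subgradient of $F_1$ at $x$ with $\|g\|\le1$, and put $z^\star=x+g$. Then $P_1(z^\star)=x$, so
$$G(z^\star)\ge\psi_{1,z^\star}(x)-\psi_{0,z^\star}(x)=\Delta(x).$$
Thus $z^\star$ maximizes $G$ on $\mathbb R^d$, and $\nabla G(z^\star)=0$. Part (b) follows from (5). ∎

The leader samples noisy values of $\nabla G$ at uniformly random points. She recovers $G(z)$, up to a constant independent of $z$, by averaging line integrals of $\nabla G$ over all directions. The same samples serve every $z$. At resolution $h$, the variance per sample is $\tilde O(h^{2-d})$ for $d\ge2$. Taking $h\asymp\sqrt\delta$ gives the following bound.

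**Proposition 10.** If $\epsilon<\eta\le1/2$, then $N_K^{\rm rob}(\epsilon,\eta)=O(R_K(\epsilon,\eta)\log^5(1/\epsilon))$.

*Proof.* See Appendix C. ∎

The proofs in Sections 5 and 6 use no property of the follower's objective except that it is affine in $x$ with slope $q(m)$. They therefore apply also to an entropy-regularized follower of unknown temperature, with $v^\star$ denoting the optimum against that follower.

## 7 The Rates Cannot Be Improved

**Proposition 11.** For $\epsilon\le\epsilon_K$ and $\eta\le1/2$, we have $N_K(\epsilon,\eta)=\Omega(R_K(\epsilon,\eta))$. The bound holds for acyclic undiscounted MDPs with terminal decoys, two actions and $O(\log(1/(\epsilon\eta)))$ states. Without the restriction on size, it holds even if the leader observes every state and action of each episode.

*Proof.* See Appendix D. ∎

The exponent can be understood as follows. The follower's value is nearly quadratic, and all ordinary policies give the leader the same payoff. One better policy, the *prize*, rises above the quadratic by about $\epsilon\eta$ at a hidden location.

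On its own, the prize would be a best response within radius about $\sqrt{\epsilon\eta}$. We surround it with a cone of ordinary policies of slope $p$, which shrinks this radius to about $\epsilon\eta/p$. The cone leaves a trace, however: it changes the outcome probabilities by about $p$ within radius about $p$.

The leader can search for the prize at cost $\epsilon^{-2}(p/(\epsilon\eta))^d$, or for the cone at cost $p^{-d-2}$. These are the two terms in the proof of Proposition 8.

## 8 Computing a Robust Allocation in a Known MDP

The Strong Exponential Time Hypothesis (SETH) states that for every $\beta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\beta)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 12.** Fix $K\ge2$, and let the MDP, $\epsilon$ and $\eta$ be given by rational data of total length $I$.

(a) An allocation satisfying (2) can be computed deterministically in time $(\epsilon\eta)^{-(K-1)/2}\operatorname{poly}(I)$.

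(b) For every fixed rational $\lambda\in(0,1)$, it is NP-hard to distinguish $v^\star(1)=1$ from $v^\star(1)=\lambda$.

(c) Assume SETH, and fix $\epsilon\in(0,1)$ and $\alpha>0$. No deterministic algorithm finds an allocation satisfying (1) in time $\eta^{-(K-1)/2+\alpha}\operatorname{poly}(I)$.

*Proof.* See Appendix E. ∎

Unless P = NP, the MILP therefore has no polynomial-time replacement in general, even for two decoys. With inverse-polynomial slack and accuracy, convex programming suffices.

## 9 General Leader Rewards

Now let $V_1(m)=\langle r_1,m\rangle$ for an arbitrary unknown $r_1$. Suppose that the leader's realized payoff lies in $[0,1]$ and is observed together with $Y$. Raising all decoy rewards need no longer help her. We therefore use the benchmark of Gan et al. (2023), with $\delta$ a free parameter. The guarantee concerns the follower's actual response.

**Theorem 13.** Let $\epsilon$ be sufficiently small in terms of $K$, and let $0<\delta\le\epsilon^2$. The minimax number of episodes needed to find, with probability at least $2/3$, an allocation $\hat x\in\mathcal X_1$ with
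$$V_1(m(\hat x))\ge\sup_{x\in\mathcal X_1}\mathsf{PessVal}_\delta(x)-\epsilon$$
is $\Theta\big((\epsilon^2\delta^K)^{-(K+2)/(2K+2)}\big)$.

*Proof.* See Appendix F. ∎

## 10 Conclusions

A robust and globally near-optimal reward allocation can be learned without a model of the follower, from a number of episodes that does not depend on the size of his MDP. The minimax rate changes form when the slack crosses the target accuracy, and we attain the two regimes with different algorithms. Slack also governs the cost of computation when the model is known.

Three matters remain open. The bounds for $\eta>\epsilon$ differ by logarithmic factors. We have not determined how the constants depend on $K$. We also count only episodes, and not the payoff lost during them.

## Appendix A. Basic results about proximal points

*Proof of Lemma 3.* Write $\psi=\psi_{i,z}$ and $P=P_i(z)$. The vector $\bar Y_k+x_k-z$ has norm at most $5$. Its conditional mean $g_k$ is a subgradient of the $1$-strongly convex function $\psi$ at $x_k$, so
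$$\langle g_k,x_k-P\rangle\ge\psi(x_k)-\psi(P)+\tfrac12\|x_k-P\|^2.$$
Put $e_k=\mathbb E\|x_k-P\|^2$ and $c_k=\mathbb E\psi(x_k)-\psi(P)$. Since projection is nonexpansive,
$$e_{k+1}\le(1-1/k)e_k-2c_k/k+25/k^2.\tag{6}$$

Strong convexity also gives $c_k\ge e_k/2$. We have $e_1,e_2\le4$. If $k\ge2$ and $e_k\le25/k$, then
$$e_{k+1}\le(1-2/k)e_k+25/k^2\le25(k-1)/k^2\le25/(k+1).$$
This proves the first claim.

For the second, rewrite (6) as $2c_k\le(k-1)e_k-ke_{k+1}+25/k$. Sum over $k\le n$ and use the convexity of $\psi$. ∎

## Appendix B. Proofs on learning with a small slack

### B.1 Proof of Lemma 6

Note that $b$ is convex and $0\le b(a)\le2\|a\|$.

(a) Let $x=x^\star+a/2$ with $a\in S$, and let $m\in\mathsf{BR}(x)$. Since $V_2(\cdot,m)$ is affine,
$$V_2(x^\star,m)=2V_2(x,m)-V_2(x^\star+a,m)\ge2F_0(x)-F_0(x^\star+a).$$
Therefore $F_0(x^\star)-V_2(x^\star,m)\le b(a)-2b(a/2)\le\delta$.

(b) Define
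$$W=\{x^\star+g^\star+y:\ \|y\|\le1,\ \langle y,a\rangle\le\delta\text{ for all }a\in S\}\subseteq Z.$$
For $z=x^\star+g^\star+y\in W$ and $a\in D-x^\star$,
$$\psi_{0,z}(x^\star+a)-\psi_{0,z}(x^\star)=b(a)+\tfrac12\|a\|^2-\langle y,a\rangle.\tag{7}$$
This is nonpositive at $a=P_0(z)-x^\star$. By convexity, it is nonpositive on the whole segment from $0$ to that point. The segment lies in $D-x^\star$.

Suppose that the segment leaves $S$, and let $a'$ be its last point in $S$. Then either $\|a'\|=p$, or $b(a')=\delta$ and $a'\ne0$. In both cases
$$b(a')+\tfrac12\|a'\|^2>\delta\ge\langle y,a'\rangle,$$
so (7) is positive at $a'$. This contradiction proves $P_0(W)\subseteq x^\star+S$.

For the volume bound we use the reverse Santaló inequality (Mahler, 1939; Bourgain and Milman, 1987) in its standard nonsymmetric form. For every convex body $Q\subset\mathbb R^d$ with $0$ in its interior, $|Q|\,|Q^\circ|$ is at least a positive constant depending only on $d$. Here $Q^\circ=\{y:\langle y,a\rangle\le1\text{ for all }a\in Q\}$.

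Take $Q=\operatorname{conv}(S\cup B(0,\delta))$. Then $W$ is a translate of $\delta Q^\circ$. The set $S$ contains $\frac\delta4(D-x^\star)$, so by (4) it contains a ball of radius $\delta/(8K)$. Hence $Q\subseteq S+B(0,\delta)$ lies in a translate of $(1+8K)S$. It follows that
$$|W|\,|S|\ge\delta^d(1+8K)^{-d}|Q^\circ|\,|Q|=\Omega(\delta^d).\qquad∎$$

### B.2 Proof of Proposition 7

Only Step 2 uses episodes, and it uses $O(p^{-d-2})$ of them.

Call $z\in W$ *accurate* if its net point satisfies $\|\hat P(z')-P_0(z')\|\le p$. By Lemma 3 and Markov's inequality, each $z$ is inaccurate with probability at most $1/20$. By Fubini's theorem and Markov's inequality again, at least half of $W$ is accurate with probability at least $0.9$. Condition on an outcome of Step 2 with this property.

For accurate $z\in W$,
$$\|\hat P(z')-x^\star\|\le p+\|P_0(z')-P_0(z)\|+\|P_0(z)-x^\star\|\le3p.$$
So $B(\hat P(z'),4p)$ contains $x^\star+\frac12S$. By Lemma 6(b), each draw in Step 3 lands in the latter set with probability at least
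$$\frac{|W|}{2|Z|}\cdot\frac{2^{-d}|S|}{|B(0,4p)|}=\Omega\big((\delta/p)^d\big).$$
With a large enough constant in Step 3, all draws miss with probability at most $0.05$. Lemma 6(a) completes the proof. ∎

## Appendix C. Proofs on learning with a large slack

We prove Proposition 10. By Lemma 2, it suffices to find $x\in D$ with $\Delta(x)\ge\max_D\Delta-7\delta$. Put $\Lambda=\ln(1/\delta)$. Since $\eta>\epsilon$, we have $\Lambda=O(\log(1/\epsilon))$.

### C.1 Three or more decoys

Here $d\ge2$.

*Step 1: estimating the gradient.* Choose an integer $J=O(\Lambda)$ with $10\cdot2^{-J/2}\le\delta/6$. To estimate $P_i(y)$ for $y\in Z$, draw $j\in\{1,\dots,J\}$ with probability $2^{-j}$. Run the iteration of Lemma 3 and output $2^j(x_{2^j}-x_{2^{j-1}})$. With the remaining probability $2^{-J}$, output $0$.

The expected number of episodes is at most $J$. The mean telescopes to $\mathbb Ex_{2^J}$, which is within $5\cdot2^{-J/2}$ of $P_i(y)$. The second moment is at most
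$$\sum_{j=1}^J2^j\cdot2\left(\frac{25}{2^j}+\frac{25}{2^{j-1}}\right)=150J.$$
Subtracting the estimate for $i=1$ from the one for $i=0$ gives a vector $\hat g(y)$ with
$$\|\mathbb E\hat g(y)-\nabla G(y)\|\le\delta/6,\qquad\mathbb E\|\hat g(y)\|^2\le600J.\tag{8}$$

*Step 2: an integral representation.* Let $h=\sqrt\delta/3$. Let $\mathcal N\subseteq B(0,2)$ be an $h$-net of $B(0,2)$ with $O(h^{-d})$ points, and let $U$ be uniform on $Z$.

Fix $z\in\mathcal N$ and put $z^+=z/(1-h)\in Z$. For $\lambda\in[h,1]$, the point $U_\lambda=(1-\lambda)z^++\lambda U$ is uniform on a ball $Z_\lambda\subseteq Z$. We have $\Pr(U\in Z_\lambda)=\lambda^d$, and $\|y-z^+\|\le6\lambda$ for $y\in Z_\lambda$. Since $U-z^+=(U_\lambda-z^+)/\lambda$,
$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb EG(U_\lambda)=\lambda^{-d-1}\,\mathbb E\big[\langle\nabla G(U),U-z^+\rangle\,\mathbb 1\{U\in Z_\lambda\}\big].$$
Now $U_h=z+hU$ and $U_1=U$. Integration gives
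$$\mathbb EG(z+hU)-\mathbb EG(U)=\mathbb E\langle k_z(U),\nabla G(U)\rangle,\tag{9}$$
where
$$k_z(y)=(z^+-y)\int_h^1\lambda^{-d-1}\mathbb 1\{y\in Z_\lambda\}\,\mathrm d\lambda.$$
By Minkowski's integral inequality and $d\ge2$,
$$\mathbb E\|k_z(U)\|\le6,\qquad\big(\mathbb E\|k_z(U)\|^2\big)^{1/2}\le6\int_h^1\lambda^{-d/2}\,\mathrm d\lambda\le6h^{1-d/2}\ln(1/h).\tag{10}$$
Finally, (5) and $\mathbb EU=0$ give $|\mathbb EG(z+hU)-G(z)|\le9h^2=\delta$.

*Step 3: estimating all values together.* By (8)–(10), the variable $\langle k_z(U),\hat g(U)\rangle$ has mean within $2\delta$ of $G(z)-\mathbb EG(U)$. Its second moment is $O(h^{2-d}\Lambda^3)$.

Draw independent copies of $(U,\hat g(U))$ in $O(\Lambda)$ groups, each of size $O(\delta^{-2}h^{2-d}\Lambda^3)$. Use the same copies for every $z$, and let $\hat G(z)$ be the median of the group averages of $\langle k_z(U),\hat g(U)\rangle$.

By Chebyshev's inequality, each group average is within $\delta$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound then show that, with probability at least $0.95$,
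$$|\hat G(z)-G(z)+\mathbb EG(U)|\le3\delta\qquad\text{for all }z\in\mathcal N.$$
The expected number of episodes is $O(\delta^{-1-d/2}\Lambda^5)$. Abort if the actual number would exceed twenty times this bound. This has probability at most $0.05$.

*Step 4: recovering an allocation.* Let $\hat z$ maximize $\hat G$ on $\mathcal N$. By Lemma 9(b),
$$G(\hat z)\ge\max_D\Delta-h^2-6\delta.$$
By Lemma 3 and Markov's inequality, $O(\Lambda/\delta)$ further episodes give $x\in D$ with $\psi_{0,\hat z}(x)-E_0(\hat z)\le\delta/2$, with probability at least $0.95$. Lemma 9(a) then gives $\Delta(x)\ge\max_D\Delta-7\delta$.

The total failure probability is at most $0.15$. Since $1+d/2=(K+1)/2$, the number of episodes is as claimed. ∎

### C.2 Two decoys

Consider a segment $[y,y']\subseteq\mathcal X_1$ with $\|y'-y\|_\infty\le t$, and post a uniformly random point $w$ of it. A convex function on a segment is the integral of any selection of its subgradients. Hence, for every $y''\in[y,y']$, the variable
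$$\langle Y,y'-y\rangle\,\mathbb 1\{w\in[y,y'']\}$$
has mean $F(y'')-F(y)$. Its absolute value is at most $t$.

For $K=2$, the set $D$ is a segment. Cut it into $O(1/t)$ pieces $[a,a']$ of length at most $t$. For $x\in[a,a']$,
$$\Delta(x)=\big(F(a+t\mathbf 1)-F(a)\big)+\big(F_1(x)-F_1(a)\big)-\big(F_0(x)-F_0(a)\big).$$
Use $O((t/\delta)^2\Lambda)$ episodes on each of the segments $[a,a+t\mathbf 1]$, $[a+t\mathbf 1,a'+t\mathbf 1]$ and $[a,a']$.

By Hoeffding's inequality and a union bound, with probability at least $0.9$, this estimates $\Delta$ within $3\delta$ at every point of a grid of $D$ with spacing at most $\delta$. Since $\Delta$ is $2$-Lipschitz, the empirically best grid point is within $7\delta$ of the maximum. The total number of episodes is $O(\epsilon^{-2}\eta^{-1}\Lambda)$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Building MDPs from expressions

An *expression* is built from affine functions of $x$, its *leaves*, by taking maxima, taking convex combinations and adding constants. Subexpressions may be shared.

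Suppose that each leaf has a nonnegative slope whose entries sum to at most $1$. Then the expression is the follower's value in an acyclic MDP with one state per subexpression:

- a maximum is a choice of action;
- a convex combination is a random transition;
- a constant is a reward;
- a leaf with slope $q$ ends at decoy $i$ with probability $q_i$, and otherwise at a worthless terminal state.

Multiplying an expression by a positive number, or adding an affine function to it, can be done by changing only its leaves and constants.

For a scalar $u$, let $\beta_j=2\cdot4^{-j}$ and define
$$A_0=u,\quad B_0=-u,\qquad A_{j+1}=\max\{A_j,B_j\},\quad B_{j+1}=\tfrac12(A_j+B_j)+\beta_{j+1}.$$
The differences $f_j=A_j-B_j$ satisfy
$$f_0=2u,\qquad f_{j+1}=\tfrac12|f_j|-\beta_{j+1}.\tag{11}$$
By induction, $|f_j|\le\beta_j$ on $[-1,1]$, and $f_j$ is $2^{1-j}$-Lipschitz.

The quantity $\frac12(A_j+B_j)+f_j^2/(4\beta_j)$ equals $u^2/2$ for $j=0$. Substitution shows that it increases by the constant $3\beta_{j+1}/4$ from $j$ to $j+1$. Therefore
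$$\phi(u)=\frac{u^2}2+\frac{\beta_L^2-f_L(u)^2}{4\beta_L}$$
differs from $\frac12(A_L+B_L)$ by a constant, and is an expression of size $O(L)$. For $u\in[-1,1]$ and every subgradient $\phi'(u)$,
$$0\le\phi(u)-u^2/2\le4^{-L},\qquad|\phi'(u)-u|\le2^{-L}.\tag{12}$$

### D.2 The hard instances

Let $u_i=x_i-x_K$ for $i\le d$, so that $u\in[-1,1]^d$ on $\mathcal X_1$. Put
$$\kappa=\frac1{4K^2},\qquad\tau=8K\epsilon,\qquad H=\tau\eta.$$
We will choose positive $\mu$ and $p$ such that, with $w=3H/p$,
$$\mu,p,\tau\le1,\qquad\mu w\le2p,\qquad w\le1/(12K).\tag{13}$$
Let $L$ be the least positive integer with $2^{-L}\le p$ and $d\,4^{-L}\le H$.

For $\theta\in[0,1/(2K)]^d$, let $T_\theta=\mu(\langle\theta,u\rangle-\|\theta\|^2/2)$, and define
$$\begin{aligned}\mathrm{base}&=\mu\textstyle\sum_{i\le d}\phi(u_i),\\ \mathrm{cone}_\theta&=T_\theta+p\|u-\theta\|_\infty,\\ \mathrm{prize}_\theta&=T_\theta+3H+\tau(\langle\mathbf 1,x\rangle-1).\end{aligned}$$
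The base is an average of the $d$ expressions $d\mu\phi(u_i)$, and the cone is a maximum of $2d$ affine functions. All leaf slopes have entries of absolute value at most $K$. By (12), for $u\in[-1,1]^d$,
$$0\le\mathrm{base}-T_\theta-\tfrac\mu2\|u-\theta\|^2\le H.\tag{14}$$

Let $M_\theta$ be the MDP with value
$$\frac{\langle\mathbf 1,x\rangle}{2K}+\kappa\max\{\mathrm{base},\mathrm{cone}_\theta,\mathrm{prize}_\theta\}.$$
Let $M_\varnothing$ be the same MDP with only the base. Under every policy, each of the $K+1$ outcomes has probability at least $1/(4K)$. After splitting maxima into binary ones, there are $O(L)$ states and two actions.

The follower uses deterministic policies. In $M_\theta$, he plays as in $M_\varnothing$ whenever the base is optimal.

The leaves of the base and the cone depend only on $u$, so their slopes sum to zero. These branches give the leader exactly $1/2$. The prize gives her $1/2+\kappa K\tau=1/2+2\epsilon$. We record three facts.

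1. There is $x^\theta\succeq0$ with $u=\theta$ and $\langle\mathbf 1,x^\theta\rangle=1-\eta$. At this point the prize equals $T_\theta+2H$, so it is optimal by (14). Hence $v^\star(1-\eta)=v^\star(1)=1/2+2\epsilon$.
2. On $\mathcal X_1$, the prize is at most $T_\theta+3H$. By comparison with the cone, it can be optimal only if $\|u-\theta\|_\infty\le w$.
3. By (14), the cone can be optimal only if $\|u-\theta\|_\infty\le2p/\mu$.

By Facts 1 and 2, goal (1) in $M_\theta$ forces $\|u(\hat x)-\theta\|_\infty\le w$.

Since $w\le2p/\mu$, the responses in $M_\theta$ and $M_\varnothing$ agree outside the region in Fact 3. Inside it, (12) shows that each coordinate of a $u$-subgradient of the base is within $3p$ of $\mu\theta_i$. The outcome probabilities therefore differ by $O(p)$ when the cone is played, and by $O(p+\epsilon)$ when the prize is played.

Relative entropy is at most the $\chi^2$-divergence. So the relative entropy between the two outcome distributions at $x$ is
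$$O\big(p^2\,\mathbb 1\{\|u-\theta\|_\infty\le2p/\mu\}+\epsilon^2\,\mathbb 1\{\|u-\theta\|_\infty\le w\}\big).\tag{15}$$

### D.3 Proof of Proposition 11

Consider an algorithm that uses at most $n$ episodes and succeeds on every $M_\theta$ with probability at least $1/2$. Let $\mathbb P_\theta$ and $\mathbb P_\varnothing$ be the laws of its transcript, including its output.

Draw $\theta$ uniformly from $[0,1/(2K)]^d$. For any fixed $u$ and $s$, we have $\Pr(\|u-\theta\|_\infty\le s)\le(4Ks)^d$. Under $\mathbb P_\varnothing$, the queries do not depend on $\theta$. The chain rule and (15) therefore give
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_\theta)=O\big(n\,[\,p^2(p/\mu)^d+\epsilon^2w^d\,]\big).$$

The event $\|u(\hat x)-\theta\|_\infty\le w$ has probability at least $1/2$ under $\mathbb P_\theta$. By (13), its average probability under $\mathbb P_\varnothing$ is at most $1/3$. By the inequalities of Pinsker and Jensen, the average relative entropy is at least $1/18$. Thus
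$$n=\Omega\left(\frac1{p^2(p/\mu)^d+\epsilon^2(H/p)^d}\right).\tag{16}$$

We use three choices of parameters.

| Range | $\mu$ | $p$ | Bound given by (16) |
|---|---|---|---|
| $\eta\le2\epsilon$ | $1$ | $2(\tau^2H^d)^{1/(2d+2)}$ | $(\epsilon^{d+2}\eta^d)^{-(d+2)/(2d+2)}$ |
| $\eta\ge\epsilon$ | $1$ | $2\sqrt H$ | $(\epsilon\eta)^{-1-d/2}$ |
| $\eta\ge\epsilon$ | $\epsilon/\eta$ | $18K\tau$ | $\epsilon^{-2}\eta^{-d}$ |

In the first row $H\le\tau^2$, so $2\sqrt H\le p\le2\tau$. In the first two rows, it follows that $w\le\frac32\sqrt H\le p$. In the third row, $w=\eta/(6K)$ and $\mu w=\epsilon/(6K)$. Hence (13) holds in every row once $\epsilon_K$ is small enough. In every row, $L=O(\log(1/(\epsilon\eta)))$. Together the rows give $\Omega(R_K(\epsilon,\eta))$.

It remains to treat a leader who sees trajectories. Replace $M_\theta$ by a single decision state with one action for each deterministic policy, having the same expected reward and outcome distribution. Make $6n^2$ copies of this state, and start at a uniformly random copy. Permute the action labels independently and uniformly at each copy. The functions $F$ and $\mathsf{OptiVal}$ are unchanged.

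With probability at least $5/6$, no copy is visited twice in $n$ episodes. In that case the observed action labels are uniform and independent of the outcomes. A leader who sees only $Y$ can therefore simulate the copies and the labels. Success probability $2/3$ with trajectories gives success probability at least $1/2$ without them, so (16) applies. ∎

### D.4 The lower bound in Corollary 5

Use the first row of the table with $\eta=2c$. Within $\ell_1$-distance $c$ of $x^\theta$, we have $\|u-\theta\|_\infty\le\eta/2$ and $\langle\mathbf 1,x\rangle\ge1-3\eta/2$. Using $p\le2\tau$, $\eta\le2\epsilon$ and (14),
$$\mathrm{prize}_\theta\ge T_\theta+\tfrac32H,\qquad\mathrm{cone}_\theta\le T_\theta+H,\qquad\mathrm{base}\le T_\theta+\tfrac{d\eta^2}8+H\le T_\theta+\tfrac32H.$$
So $x^\theta$ is an optimal interior-point allocation with margin at least $c$. Every $M_\theta$ belongs to the class in the corollary, and (16) gives the claim. ∎

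## Appendix E. Proof of Theorem 12

(a) By linear programming duality, $F(x)$ is the minimum of a linear function of the state values subject to the Bellman inequalities. These inequalities are jointly linear in the state values and $x$. So $P_0(z)$ is obtained from a convex quadratic program with rational data, which can be solved exactly in polynomial time (Kozlov et al., 1980).

Take a $\sqrt\delta$-net of $B(0,2)$ with $O(\delta^{-d/2})$ points, rational in the original coordinates. For each net point $z$, compute $P_0(z)$ and evaluate $\Delta(P_0(z))$ by two linear programs. By Lemma 9, the best point $x$ found has $\Delta(x)\ge\max_D\Delta-\delta$. Output $x+t\mathbf 1$ and apply Lemma 2.

(b), (c) Take a CNF formula with $J$ clauses of $k$ literals each, repeating literals if necessary. Pad the number of variables to $n=dL$, and index them by pairs $(i,j)$ with $1\le i\le d$ and $0\le j<L$.

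Let $u_i=x_i-x_K$. Associate with variable $(i,j)$ the function $f_j(4Ku_i-1)$, and with its negation the negative of that function. Let $\Phi(x)$ be the minimum, over clauses, of the largest literal function in the clause. If $\Phi(x)>0$, the signs of these functions give a satisfying assignment.

Conversely, fix signs $\chi_0,\dots,\chi_{L-1}\in\{\pm1\}$. Put $y_L=0$ and $y_j=2\chi_j(y_{j+1}+\beta_{j+1})$. Downward induction gives $|y_j|\le\beta_j-\beta_L$, and hence $\chi_jy_j\ge2\beta_L$ for $j<L$. By (11), $f_j(y_0/2)=y_j$, and $y_0/2\in[-1,1]$. So if the formula is satisfiable, then $\Phi\ge2\beta_L$ for some $u\in[0,1/(2K)]^d$.

Each literal function is a difference of two expressions. Negation swaps the two expressions, and for any expressions $X_1,X_1',\dots,X_s,X_s'$,
$$\frac1s\max_{l\le s}(X_l-X_l')=\max_{l\le s}\frac1s\Big(X_l+\sum_{l'\ne l}X_{l'}'\Big)-\frac1s\sum_{l\le s}X_l'.$$
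Apply this identity within each clause, and then, with negation, across clauses. We obtain expressions $A$ and $B$ of polynomial size with $A-B=\Phi/(kJ)$. Their leaves are $\pm(4Ku_i-1)$.

Put $\kappa'=\lambda/(4K^2)$, $\omega=\beta_L/(kJ)$ and $\eta=\kappa'\omega$. Using separate copies of the subexpressions in the two branches, build the MDP with value
$$\frac\lambda K\langle\mathbf 1,x\rangle+\max\Big\{\kappa'B,\ \ \kappa'(A-\omega)+\frac{1-\lambda}K\big(\langle\mathbf 1,x\rangle-1\big)\Big\}.$$
All leaf slopes are nonnegative. They sum to $\lambda$ in the first branch and to $1$ in the second, so these are the leader's payoffs. The second branch exceeds the first by
$$\kappa'\Big(\frac{\Phi(x)}{kJ}-\omega\Big)-\frac{1-\lambda}K\big(1-\langle\mathbf 1,x\rangle\big).\tag{17}$$

On $\mathcal X_1$, (17) can be nonnegative only where $\Phi>0$. So $v^\star(1)=\lambda$ if the formula is unsatisfiable. If it is satisfiable, choose $x\succeq0$ with $\Phi(x)\ge2\beta_L$ and $\langle\mathbf 1,x\rangle=1-\eta$. Then (17) is at least $\eta-\eta/K>0$, so $v^\star(1-\eta)=1$. Taking $k=3$ proves (b).

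For (c), assume without loss of generality that $\alpha<d/2$, and choose $\lambda<1-\epsilon$. An allocation satisfying (1) then has $\Phi(\hat x)>0$ if and only if the formula is satisfiable. Also, $1/\eta$ is a constant multiple of $kJ4^L$. The stated running time would therefore decide $k$-SAT, for every $k$, in time $2^{(1-2\alpha/d)n}$ times a polynomial. This contradicts SETH. ∎

## Appendix F. Proof of Theorem 13

*Upper bound.* Lemma 3 with $i=0$, Lemma 6 and Proposition 7 use only (4) and the fact that $D$ is a compact convex set of admissible allocations. They therefore hold for $D=\mathcal X_1$, $d=K$ and $\bar Y=Y$, because $\mathcal X_1$ has inradius $1/(K+\sqrt K)$.

Choose $x^\star$ within $\epsilon/2$ of the supremum, and put $p=2(\epsilon^2\delta^K)^{1/(2K+2)}$. Then $2\sqrt\delta\le p\le2\epsilon$. Apply Proposition 7, and run median elimination on the realized leader payoffs with accuracy $\epsilon/2$. This succeeds with probability at least $3/4$. The number of episodes is $O(p^{-K-2}+\epsilon^{-2}(p/\delta)^K)$, which is the claimed rate.

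*Lower bound.* Use the construction of Appendix D.2 with
$$d=K,\qquad u=x,\qquad\mu=1,\qquad H=2\delta/\kappa,\qquad\mathrm{prize}_\theta=T_\theta+3H.$$
Just after the follower chooses a branch, an independent coin pays the leader $0$ or $1$. Its mean is $1/2+2\epsilon$ in the prize branch and $1/2$ in the others. She has no other reward.

At $x=\theta$, the prize beats the other branches by at least $2\kappa H=4\delta$. Every $\delta$-optimal response therefore takes it with probability at least $3/4$, and the benchmark is at least $1/2+3\epsilon/2$. So success again forces $\|u(\hat x)-\theta\|_\infty\le w$.

Facts 2 and 3 are unchanged. The coin adds $O(\epsilon^2)$ to the relative entropy, and only where the prize is played. Hence (15) and (16) remain valid.

Take $p=2\max\{\sqrt H,(\epsilon^2H^K)^{1/(2K+2)}\}$, which satisfies (13) for small $\epsilon$. Since $\delta\le\epsilon^2$, we have $p=\Theta((\epsilon^2\delta^K)^{1/(2K+2)})$, and (16) gives the claimed rate. ∎
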